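# The Price of Decentralized Learning in Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper determines how fast an unknown finite Markov chain can be brought under optimal control by decision makers located at its states, each of which sees rewards and its own visits but not the trajectory. For chains with at most $K$ actions per state and mean passage times at most $H$, the minimax regret over $n$ steps is $\sqrt{KH^3n}$, up to logarithmic factors, once $n$ exceeds a polynomial in $K$ and $H$. The centralized value is $\sqrt{KH^2n}$. Decentralization therefore multiplies the learning time by $H$, which in the hardest chains is of the order of the number of states. The rate is attained by a simple automaton that reads two numbers per visit. The lower bound holds for all schemes, including those that signal through the chain, see every reward, and exchange any $o(n)$ bits. It is also shown that the reward-inaction scheme of Wheeler and Narendra is not $\epsilon$-optimal.**

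## I. Introduction

A large stochastic system is easier to build and to modify if each of its parts can learn for itself. Wheeler and Narendra [1] proposed an extreme form of this idea for a controlled Markov chain with unknown transition probabilities and rewards. A separate controller is placed at each state. When its state is visited, it is told the time and the total reward so far, and it never learns where the chain has been in between. They argued that such controllers eventually find an optimal policy, and raised speed of convergence as a remaining issue. The question answered here is how much learning time this architecture costs, whatever algorithms the controllers use. The principal result (Theorem 3) gives matching upper and lower bounds.

Earlier work does not settle the question. Chang [2] noted that the proof in [1] is incomplete and gave another asymptotically convergent method, and the architecture was carried over to Markov games in [3]. Regret bounds for algorithms that run one learner per state appear in [4]–[6], under other forms of feedback. The known minimax theory concerns a single learner that sees the whole trajectory [7]–[10]. Cheikhi and Russo [11] quantify the advantage of temporal difference estimation over averaging returns, but they compare two particular estimators. The cost of decentralization has also been studied for multiplayer bandits [12], where there is no state.

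A lower bound is difficult because the information pattern is nonclassical [13]. Every action affects what the other controllers observe, so the chain is itself a communication channel. Moreover, the controllers together see the entire trajectory, so nothing can be proved by handing all of their data to one of them.

The approach taken here is to rewrite the effect of a good action as a weak correlation between two random signs, which are known to disjoint groups of controllers. The error in this rewriting is small even for an observer of the whole trajectory. The correlation that remains cannot be detected without a great deal of communication, by an inequality of Hadar, Liu, Polyanskiy, and Shayevitz [14]. The general principle that zero-rate messages reveal only marginal distributions is familiar from multiterminal statistics [15]. What is new is the reduction of a closed-loop control problem with many controllers to that setting.

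Section II states the problem. The learning scheme is given in Section III and the lower bound in Section IV. Section V shows why the scheme of [1] could not have served for the upper bound.

## II. Decentralized Control of Markov Chains

The chain has $N$ states, with at most $K\ge2$ actions in each. At time $t=0,1,\dots$ it is in state $x_t$, an action $\alpha_t$ is used, and the transition yields a reward $r_t\in[0,1]$. Let $\rho(t)=\sum_{s<t}r_s$ and $\tau_i=\min\{t\ge1:x_t=i\}$.

*Assumption 1:* Under every stationary nonrandomized policy, $E[\tau_i\mid x_0=j]\le H$ for all $i$ and $j$.

Every chain that is ergodic in the sense of [1] satisfies this assumption for some integer $H$. The bound extends to all policies, because the largest mean passage time is attained by a stationary nonrandomized one [16].

A stationary randomized policy $p=(p^i_k)$ has a transition matrix $P$, stationary probabilities $\pi_i(p)\ge1/H$, an average reward $J(p)$, and relative values $h^p$. In particular, $N\le H$. Write $\operatorname{sp}f=\max f-\min f$. Summing along the chain up to a passage time shows that

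$$h-Ph=f-\pi f\quad\Longrightarrow\quad \operatorname{sp}h\le H\operatorname{sp}f. \tag{1}$$

The advantage of action $k$ in state $i$ is

$$\begin{aligned}\Delta^p(i,k)&=E[r_0+h^p(x_1)\mid x_0=i,\alpha_0=k]-J(p)-h^p(i)\\&=E[\rho(\tau_i)-J(p)\tau_i\mid x_0=i,\alpha_0=k].\end{aligned} \tag{2}$$

Thus $|\Delta^p|\le H$ and $\sum_kp^i_k\Delta^p(i,k)=0$. Averaging the first line of (2) under another policy $p'$ gives

$$J(p')-J(p)=\sum_i\pi_i(p')\sum_k p'^{\,i}_k\,\Delta^p(i,k). \tag{3}$$

*Statement of the Problem:* Let $J^*=\max_pJ(p)$, and define the regret $R_n=nJ^*-E\rho(n)$. The action in state $i$ is chosen by a controller $A_i$. Two information patterns are considered.

In a *local scheme*, which is the pattern of [1], $A_i$ receives the pair $(t,\rho(t))$ whenever $x_t=i$. It receives nothing else, and it randomizes privately.

In a *$B$-extended scheme*, every state has a controller, even if it has only one action. At time $t$, $A_i$ knows its own visits and actions, all the rewards $r_0,\dots,r_{t-1}$, a random seed common to all controllers, and the contents of a public board. After each step, any controller may write on the board. The only restriction is that the completed board, including the time and author of each entry, can take at most $e^B$ values.

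*Problem:* Find the minimax regrets $\mathcal R_n$ and $\mathcal R_n^B$ of local and $B$-extended schemes. The maximum is over all initial states and all chains satisfying Assumption 1. A scheme may depend on $H$, $K$, $n$, and the state and action sets.

*Comments:*

i) Every local scheme is an extended scheme, so $\mathcal R_n^B\le\mathcal R_n$.

ii) A board holding at most $b$ bits has at most $\binom{n+b}{b}(2N)^b$ values. Hence $b=o(n)$ implies $B=o(n)$.

iii) A centralized learner achieves regret of order $\sqrt{(1+\operatorname{sp}h^*)NKn}$, up to logarithmic factors, once $n$ exceeds a polynomial in the other parameters [8], [9]. Here $h^*$ denotes the optimal relative values. Under Assumption 1 this is at most of order $\sqrt{KH^2n}$.

Throughout, $c$, $C$, and the constants implied by $O(\cdot)$ are absolute.

## III. The Learning Scheme

Each controller uses exponential weights with importance-weighted penalties [17], [18]. Combining such learners by means of (3) is the idea of [4], [5]. The additional task here is to estimate (2) almost without bias from readings taken only at visits to one state.

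*The Algorithm:* Put

$$q=\lceil\log_2n\rceil,\qquad L=4Hq,\qquad M=\lfloor n/(4L)\rfloor,\qquad \eta=\sqrt{2\ln K/(KM)}.$$

Time is divided into $M$ blocks of length $4L$. Actions after the last block are arbitrary. Controller $A_i$ starts with the uniform distribution and keeps its probability vector $p^i$ fixed during each block. In the block beginning at $t_0$ it proceeds as follows.

1) It draws $u$, the sum of $q$ independent variables uniform on $\{0,\dots,4H-1\}$.

2) Let $s_1$ be its first visit at or after $t_0+u$, let $s_2$ be its first visit at or after $t_0+u+L$, and let $s_3$ be the visit following $s_2$. Let $k$ be the action used at $s_2$. It forms

$$\hat J=\frac{\rho(s_2)-\rho(s_1)}{L},\qquad \hat\Delta=\rho(s_3)-\rho(s_2)-\hat J\,(s_3-s_2),\qquad \beta=\frac{L-\hat\Delta}{3L}.$$

3) The block is *valid* if $s_2\le t_0+u+2L$ and $s_3\le s_2+L$. In that case $s_3$ lies in the block, $\hat J\le2$, and $0\le\beta\le1$. For the next block, $p^i_k$ is then multiplied by $\exp(-\eta\beta/p^i_k)$ and $p^i$ is renormalized. After an invalid block, $p^i$ is unchanged.

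*Theorem 1:* Under Assumption 1, for every $n\ge2$ this local scheme satisfies

$$R_n\le C\sqrt{KH^3n\,\ln K\,\ln^3n}.$$

*Proof:* If $M=0$, then $R_n\le n\le2\sqrt{nL}$, which suffices. Suppose $M\ge1$.

Condition on the history before a block, and let $p$ be the policy used in it. For the analysis, let $p$ continue beyond the block, so that $s_1,s_2,s_3$ are always defined.

Put $\bar P=(4H)^{-1}\sum_{t<4H}P^t$. If $|f|\le1$ and $h$ is as in (1), then

$$|\bar Pf-\pi f|=|h-P^{4H}h|/(4H)\le1/2 .$$

Iterating $q$ times shows that the laws of $x_{t_0+u}$ and $x_{t_0+u+L}$ are both within $1/n$ of $\pi$ in $\ell_1$. The mean waits for state $i$ from these two times therefore differ by at most $2H/n$, so $E[s_2-s_1]=L+O(H/n)$. Optional stopping of the martingale $\rho(t)-J(p)t+h^p(x_t)$ now gives $E\hat J=J(p)+O(1/n)$.

The cycle starting at $s_2$ is independent of $\hat J$. Hence (2) gives

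$$E[\hat\Delta\mid\alpha_{s_2}=k]=\Delta^p(i,k)+O(H/n).$$

A passage time exceeds $4Hj$ with probability at most $4^{-j}$. Given $\alpha_{s_2}=k$, the block is thus invalid with probability at most $2/n^2$. Also $E[\beta^2\mid\alpha_{s_2}=k]=O(1)$, since $|\hat\Delta|\le(1+\hat J)(s_3-s_2)$. Define

$$\ell_k=1\{\text{valid},\ \alpha_{s_2}=k\}\,\beta/p^i_k .$$

By the Cauchy–Schwarz inequality,

$$E\ell_k=\frac13-\frac{\Delta^p(i,k)}{3L}+O(1/n),\qquad E\sum_kp^i_k\ell_k^2\le K. \tag{4}$$

Index the blocks by $m$. For nonnegative penalties, exponential weights satisfies [18]

$$\sum_m\Big(\sum_jp^i_j(m)\ell_j(m)-\ell_k(m)\Big)\le\frac{\ln K}{\eta}+\frac\eta2\sum_m\sum_jp^i_j(m)\ell_j(m)^2$$

for every $k$. With (4), this yields $E\sum_m\Delta^{p(m)}(i,k)\le CL\sqrt{KM\ln K}$. Taking $p'$ optimal in (3),

$$E\sum_m\big(J^*-J(p(m))\big)\le CL\sqrt{KM\ln K}. \tag{5}$$

It remains to account for changes of policy. Normalize all relative values to vanish at one fixed state. An update removes mass at most $\eta$ before renormalization, so it changes $p^i$ by at most $2\eta$ in $\ell_1$. For consecutive policies $p$ and $p'$, the function $h^{p'}-h^p$ solves the equation in (1) under $p'$, with

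$$f(i)=\sum_k(p'^{\,i}_k-p^i_k)\Delta^p(i,k).$$

Therefore $|h^{p'}-h^p|\le4\eta H^2$.

The mean reward in a block is $4LJ(p)+E[h^p(x_{t_0})-h^p(x_{t_0+4L})]$. Summing over blocks and using (5),

$$R_n\le CL^2\sqrt{KM\ln K}+4\eta H^2M+2H+4L .$$

Since $M\le n/(4L)$ and $L=O(H\ln n)$, the theorem follows. ∎

*Comment:* The number of states is not used, and each controller stores only $O(K)$ numbers.

## IV. A Limit on Decentralized Learning in Markov Chains

A family of test chains is described in Section IV-A. Section IV-B contains the communication inequality that will be needed. In Section IV-C these are combined to show that the rate of Theorem 1 cannot be improved beyond logarithmic factors.

### A. The Test Chains

Let $S\ge12$ and $0<\delta\le1$. There are $S$ *stations*, each with $K$ actions, and three further states, *drop*, *win*, and *lose*, each with one action. Station $i$ has a parameter $k_i\in\{0,1,\dots,K\}$. Action $k_i$ is called *good*, and there is no good action if $k_i=0$.

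| From | Transition probabilities |
|---|---|
| station $i$, action $\alpha$ | win: $1/S$; lose: $1/S$; drop: $(2-\delta1\{\alpha=k_i\})/S$; otherwise a uniformly chosen station |
| drop | lose: $2/S$; otherwise no move |
| win or lose | a uniformly chosen station: $2/S$ in total; otherwise no move |

A step taken from win earns reward 1, and all other steps earn 0. The chain starts in lose.

A *round* runs from one entry into the set of stations to the next. Its mean length is $S$ under any policy. A round visits a given station with probability at least $(1/S)/(1/S+4/S)=1/5$, and each of the other three states with probability at least $1/4$. By Wald's identity, Assumption 1 holds with $H=6S$.

Suppose that every station has a good action. The optimality equation is solved by $J^*=1/(8-2\delta)$, with relative values $0$ at the stations and

$$h(\text{win})=(1-J^*)S/2,\qquad h(\text{lose})=-J^*S/2,\qquad h(\text{drop})=-J^*S .$$

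An action that is not good has advantage $-\delta J^*\le-\delta/8$. Summing the optimality equation along the trajectory gives

$$R_n\ge\frac\delta8\,E\big[\text{number of station actions before time }n\text{ that are not good}\big]-S. \tag{6}$$

### B. A Property of Two-Party Protocols

Let $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$ denote relative entropy and mutual information, in nats. One party holds $X=(X_t)$ and another holds $Y=(Y_t)$, each a sequence of $n$ independent fair signs. Under $P$ the pairs $(X_t,Y_t)$ are independent with $EX_tY_t=\lambda\in[0,1/2]$. Under $\bar P$, $X$ and $Y$ are independent. The parties run a finite interactive protocol with private randomness, producing a transcript $\Pi$.

*Lemma 1:* If $I$ denotes $I(\Pi;X,Y)$ under $P$, then

$$D(P_\Pi\|\bar P_\Pi)\le n\lambda^4+24\lambda^2I .$$

This is a weaker form of the inequality of [14]. A proof along the same lines is included for completeness.

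*Proof:* Given the inputs $x$ and $y$, the probability of a transcript $z$ has the form $f(x)g(y)$. Let $Q$ be the law of $(X,Y)$ given $\Pi=z$ under $P$. Then

$$\ln P_\Pi(z)=E_Q\ln(fg)-D(Q\|P_{XY}),$$

while Jensen's inequality gives

$$\ln\bar P_\Pi(z)\ge E_Q\ln(fg)-D(Q_X\|P_X)-D(Q_Y\|P_Y).$$

Subtracting and averaging over $z$,

$$D(P_\Pi\|\bar P_\Pi)\le I(\Pi;X)+I(\Pi;Y)-I=I(X;Y)-I(X;Y\mid\Pi). \tag{7}$$

Here $I(X;Y)\le n(\lambda^2/2+\lambda^4)$. With $W_t=(\Pi,X_{<t},Y_{>t})$, the chain rule gives

$$I(X;Y\mid\Pi)\ge\sum_tI(X_t;Y_t\mid W_t).$$

Given $X_{<t}$ and $Y_{>t}$, the blocks $X_{>t}$, $Y_{<t}$, and $(X_t,Y_t)$ are independent. The law of $(X_t,Y_t)$ given $W_t$ is therefore proportional to $(1+\lambda xy)(1+a_tx)(1+b_ty)$ for some $a_t,b_t\in[-1,1]$. Its covariance is

$$\frac{\lambda(1-a_t^2)(1-b_t^2)}{(1+\lambda a_tb_t)^2}.$$

By Pinsker's inequality, its mutual information is at least half the square of this number, and so at least $\frac12\lambda^2(1-3a_t^2-3b_t^2)$. The right side of (7) is thus at most

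$$n\lambda^4+\tfrac32\lambda^2\sum_tE(a_t^2+b_t^2).$$

Finally,

$$\big|E[X_t\mid Y_t,W_t]-\lambda Y_t\big|=\frac{|a_t|(1-\lambda^2)}{1+\lambda a_tY_t}\ge\frac{|a_t|}2 .$$

Pinsker's inequality gives $Ea_t^2\le8I(X_t;W_t\mid Y_t)\le8I(X_t;\Pi\mid X_{<t},Y)$. Hence $\sum_tEa_t^2\le8I(X;\Pi\mid Y)\le8I$. The same bound holds for the $b_t$. ∎

### C. The Minimax Regret

*Theorem 2:* There is an absolute constant $c_0>0$ with the following property. Let

$$n\ge K^2S^8,\qquad B\le\frac n{KS^5},\qquad \delta=c_0\sqrt{KS^3/n},$$

and let $k_1,\dots,k_S$ be independent and uniform on $\{1,\dots,K\}$. Under any $B$-extended scheme, and for any station $i$, a guess of $k_i$ formed by $A_i$ after $n$ steps is wrong with probability at least $1/4$.

*Outline of Proof:* A good action makes a drop less likely immediately after a visit to $i$. Consider a step at which one random sign decides whether $i$ or another station $j$ is visited, and a second sign decides whether a drop occurs. With constant probability, the round is going to fail anyway before $i$ or $j$ is seen again. In that case only $A_i$ and $A_j$ observe the first sign, and only the other controllers observe the second.

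Correlating the two signs at such steps imitates the good action, with an error of $O(\delta^2/S^2)$ in relative entropy per use. Lemma 1 shows that the correlation goes unnoticed. Signalling through the chain enters the lemma as a sequence of messages that each carry very little information. The complete proof is in the Appendix.

The principal result can now be stated.

*Theorem 3:* There are absolute constants $c,C,H_0>0$ such that, if $H\ge H_0$, $n\ge K^2H^8$, and $0\le B\le n/(KH^5)$, then

$$c\sqrt{KH^3n}\ \le\ \mathcal R_n^B\ \le\ \mathcal R_n\ \le\ C\sqrt{KH^3n\,\ln K\,\ln^3n}.$$

*Proof:* The upper bound is Theorem 1. For the lower bound take $S=\lfloor H/6\rfloor$, and apply Theorem 2 to the guess "the action used most often at $i$."

Let $m=\lfloor n/(120S)\rfloor$. The time of the $m$th visit to $i$ has mean at most $6Sm$, so that visit precedes $n$ with probability at least $19/20$. With probability at least $1/5$, there are therefore $m$ visits and the guess is wrong. In that event at least $m/2$ of the actions at $i$ are not good.

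By (6), the regret averaged over the parameters is at least $\delta Sm/80-S$. For $H\ge H_0$ this is at least $c\sqrt{KH^3n}$. ∎

*Comments:*

i) For a centralized learner, one use of action $k$ at $i$ contributes at most $2\delta^2/S$ to the relative entropy between the chains with $k_i=0$ and $k_i=k$. Station $i$ is visited at most $n/S$ times on average. Pinsker's inequality and the last proof, with $\delta=c\sqrt{KS^2/n}$, then give a centralized lower bound $c\sqrt{KH^2n}$. This matches the upper bound quoted in Section II.

ii) Up to logarithmic factors, a small average loss $\epsilon$ thus requires $KH^3/\epsilon^2$ steps with decentralized controllers and $KH^2/\epsilon^2$ steps with a centralized one. The test chains have about $H/6$ states, so on them the ratio is of the order of the number of states.

iii) The lower bound applies to every tabular method that computes the action probabilities at a state from that state's own record and the reward sequence. Examples are policy gradient with statewise eligibility traces [19] and Monte Carlo control from truncated returns [5]. Periodic exchange of value tables or other summaries does not help, as long as the total is $o(n)$ bits.

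## V. An Example

The scheme $T1$ of [1] works as follows. On each return to its state, a controller whose last action was $k$ replaces $p$ by $p+a\beta(e_k-p)$. Here $a$ is the step size, $e_k$ is the $k$th unit vector, and $\beta$ is the total reward divided by the total duration of all cycles so far begun with $k$. Theorem 3 of [1] asserts that $T1$ is $\epsilon$-optimal for small $a$. This fails even when the optimal policy is unique, because an abandoned action keeps an outdated value of $\beta$.

Consider three states and a parameter $\gamma\le0.01$.

| State, action | Reward | Transition |
|---|---|---|
| 1, stay | 0.45 | to 2 with probability $\gamma^2$, otherwise to 1 |
| 1, go | 0 | to 2 with probability $\gamma$, otherwise to 1 |
| 2, first | 0.45 | to 3 |
| 2, second | 0.45 | to 3 with probability $\gamma$, otherwise to 1 |
| 3 | 1 | to 1 with probability $\gamma$, otherwise to 3 |

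Every policy is ergodic. If state 2 leads to state 3 with probability $y$, a cycle begun with "go" has mean reward $y+0.45\gamma$ and mean duration $1+\gamma+y$. The policy (go, first) has $J>0.499$, and all others have $J\le0.46$.

*Proposition 1:* There is a $\gamma$ such that, for all sufficiently small $a$, the following holds with probability at least $1/4$. Under $T1$ started from uniform probabilities, the probability of "go" tends to zero.

*Proof:* Let $p_m$ be the probability of "go" at the $m$th visit to state 1. Let $W_m$ be the total reward, minus $0.4$ times the total duration, of the earlier "go" cycles.

The response to "stay" is always at least $0.45$. A "go" cycle has mean reward at most 2. If $W_m\le-200$, its response therefore exceeds $0.4$ with probability at most $0.01$, and

$$E[p_{m+1}-p_m\mid\text{past}]\le-0.04\,a\,p_m(1-p_m).$$

Put $m_0=\lceil a^{-1/2}\rceil$. Let $\sigma$ be the first $m\ge m_0$ with $W_m>-200$ or $p_m>3/4$. Since $p_{m_0}\le1/2+o(1)$ as $a\to0$, the supermartingale inequality gives

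$$\Pr\{\sigma<\infty,\ p_\sigma>3/4\}\le2/3+o(1).$$

Also $E[p_m;\sigma>m]\le(1-0.01a)^{m-m_0}$, so $p_m\to0$ almost surely on $\{\sigma=\infty\}$.

Put $m_1=m_0+\lceil T/a\rceil$. The total reward of the "go" cycles with $m_1\le m<\sigma$ has mean at most $200e^{-T/100}/a$. Fix $T\ge1$ so large that this total exceeds $0.003/a$ with probability below $0.01$. Then fix $\gamma=1/(400T)$.

With probability $1-o(1)$, state 2 is visited at most $0.005/a$ times before visit $m_1$. Until then $y\le0.52$, and each "go" cycle changes $W$ by at most $-0.08$ in conditional mean. Moreover, $p_m\ge1/4$ for $m\le1/(4a)$. So for $m\le m_1$ the compensator of $W_m$ is at most $-0.02\min\{m-1,\lfloor1/(4a)\rfloor\}$.

The martingale part of $W$ has increments whose variances are bounded independently of $a$. By the Hájek–Rényi inequality it is $o(m)$ in probability, uniformly over $m\ge m_0$. With probability $1-o(1)$, it follows that $W_m\le-200$ on $[m_0,m_1]$ and that $W_{m_1}\le-0.004/a$.

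Consequently $W$ causes stopping with probability at most $0.01+o(1)$, and $\Pr\{\sigma=\infty\}\ge1/3-0.01-o(1)$. ∎

## VI. Conclusion and Comments

Controllers that read only a clock and a reward total can learn to control an ergodic chain with regret of order $\sqrt n$, up to logarithmic factors. In the worst case they need about $H$ times as long as a centralized learner to reach the same average loss. Several observations follow.

i) The two numbers supplied in [1] are enough to attain the minimax rate of a much richer information pattern. The complete reward sequence, common randomness, and zero-rate communication improve it by at most logarithmic factors.

ii) In the test chains, what is missing is the pairing of an action with the transition that followed it. Recovering the centralized rate requires communication proportional to the number of steps.

iii) The exponents in the conditions $n\ge K^2H^8$ and $B\le n/(KH^5)$ are not claimed to be sharp, nor are the logarithmic factors in Theorem 1.

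iv) The minimax regret is taken over all chains with passage times at most $H$. Its order when the number of states is restricted to be much smaller than $H$ is not determined here.

## Appendix

### Proof of Theorem 2

Fix a station $i$, the parameters $k_j$ for $j\ne i$, a scheme, and a guess $\hat k$. Absorb all randomization into the common seed. Let $P_k$ be the law of the seed and the trajectory $x_0,\dots,x_n$ when $k_i=k$.

Let $n_k$ be the number of uses of action $k$ at $i$. Put

$$Q=\frac{20n}{SK},\qquad \mathcal E_k=\{n_k\le Q,\ \hat k\ne k\}.$$

Since $\sum_kE_0n_k\le n/S$, Markov's inequality gives

$$\frac1K\sum_{k=1}^KP_0(\mathcal E_k)\ge1-\frac1{20}-\frac12=0.45 .$$

It is therefore enough to prove, for each $k\ge1$, that

$$|P_k(\mathcal E_k)-P_0(\mathcal E_k)|\le0.2. \tag{A.1}$$

Fix $k$. Let $c_t=1$ if $A_i$ has used $k$ at most $Q$ times before $t$ and would use $k$ if it were visited at $t$. Otherwise let $c_t=0$. The value of $c_t$ is determined by what $A_i$ knows before $x_t$ is revealed. Call a visit to $i$ at a time $t<n$ *marked* if $c_t=1$. There are at most $Q+1$ marked visits.

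Let $P'$ be the law obtained from $P_0$ by lowering the drop probability to $(2-\delta)/S$ at marked visits only. Then $P'(\mathcal E_k)=P_k(\mathcal E_k)$.

Stage A constructs an auxiliary law $\tilde P$. Stage B compares it with $P'$, and Stage C compares it with $P_0$. We take $c_0\le1/80$ and put $\lambda=40\delta$, so that $\lambda\le1/2$ and $n\lambda^2\le KS^3$.

### A. Construction of the Auxiliary Law

The *phase* of the chain is one of stations, drop, win, and lose. For each $t\ge0$, draw independently:

- two uniform stations $C_t^+$ and $C_t^-$, the *candidates*;
- two fair signs $U_t$ and $V_t$;
- a *type*, which is *end*, *risk*, or *test* with probability $2/S$ each, and *idle* otherwise.

If the phase at $t$ is stations, set $x_t=C_t^{U_t}$. The phase changes only in the following ways.

- At an end step, stations becomes lose if $V_t=+1$ and win if $V_t=-1$. Drop becomes lose. Win and lose become stations.
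- At a risk step, stations becomes drop if $V_t=+1$.
- At a test step, stations becomes drop if a separate coin shows heads. The probability of heads is $(1-\delta)/2$ if the action used is good, and $1/2$ otherwise.

With $k_i=0$, this construction has the law $P_0$.

Let $t'$ be the first time after $t$ of type risk or end. Call $t$ a *swap time with partner* $j\ne i$ if

a) $t$ has type risk, $C_t^+=i$, and $C_t^-=j$; and

b) $V_{t'}=+1$, and no candidate at a time in $(t,t']$ equals $i$ or $j$.

*Property 1:* Suppose that $t$ is such a swap time and that the phase at $t$ is stations. Then neither $i$ nor $j$ is visited in $(t,t']$, no swap time lies in $(t,t']$, and no reward is earned in $[t,t']$. The phase at $t'+1$ does not depend on $U_t$, $V_t$, or the intervening coins. It is drop if $t'$ has type risk, and lose if $t'$ has type end. In particular, a round contains at most one swap time whose phase is stations.

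This is immediate from the definitions.

Let $t+l_t$ be the first end step after $t$. Let $\kappa(l)$ be the probability of b), given a) and $l_t=l$. Since $E[t'-t\mid l_t=l]\le S/2$, Jensen's inequality gives

$$\kappa(l)=\tfrac12E\big[(1-2/S)^{2(t'-t)}\,\big|\,l_t=l\big]\ge\tfrac12(1-2/S)^S\ge0.056 .$$

Define

$$\lambda_t=-\frac{2\delta}{(1-1/S)\,\kappa(l_t)}. \tag{A.2}$$

Then $|\lambda_t|\le\lambda$.

Let $\Omega$ consist of the seed, all types and candidates, and the signs at all times that are not swap times. The set of swap times depends only on the types, the candidates, and the signs at times $s$ with $C_s^+\ne i$. Given $\Omega$, the signs at swap times are therefore independent and fair.

For a set $\mathcal J$ of partners, define $P^{\mathcal J}$ as follows. Draw $\Omega$, and run the construction forward in time with $k_i=0$. At a swap time $t<n$ with partner in $\mathcal J$, phase stations, and $c_t=1$, draw the signs from

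$$\Pr\{U_t=u,V_t=v\}=(1+\lambda_tuv)/4. \tag{A.3}$$

At all other swap times, draw independent fair signs. Then $P^\emptyset=P_0$. Let $\tilde P$ be the law obtained when $\mathcal J$ contains all $S-1$ partners.

### B. Comparison of $\tilde P$ and $P'$

Let $G_t$ indicate a swap time. By Property 1, the density of $\tilde P$ with respect to $P_0$, on the space of all the variables above, is a product over rounds of the factors

$$1+\sum_tc_t\lambda_tG_tU_tV_t. \tag{A.4}$$

Here and below, the sum is over the times $t<n$ in the round at which the phase is stations. Each factor is at least $1/2$ and has $P_0$-mean 1 given the earlier rounds.

Under $P_0$, given the seed and the trajectory, the variables belonging to different times are independent. Indeed, the trajectory determines all actions, and it then constrains each time separately. Also, apart from $c_t$, (A.4) involves only variables of its own round. It follows that, given the seed and the earlier rounds, the trajectory of a round has $\tilde P$-density

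$$\tilde\Lambda=1+\sum_tc_t\,E_0[\lambda_tG_tU_tV_t\mid\text{seed, trajectory}]$$

with respect to $P_0$. The conditional expectations fall into three cases.

*Case i) $x_t=i$ and $x_{t+1}$ is drop:* With conditional probability $1/2$, the step has type risk, and then $V_t=+1$. Independently, $U_t=+1$ and $C_t^-\ne i$ with probability $(1-1/S)/2$. These events together are condition a). The later trajectory reveals nothing about b) except through $l_t$. By (A.2), the expectation is exactly $-\delta/2$.

*Case ii) $x_t\ne i$ and $x_{t+1}$ is drop:* A swap requires the unused candidate to be $i$. The expectation is at most $\lambda/S$ in absolute value.

*Case iii) $x_{t+1}$ is not drop:* The step has type risk with conditional probability at most $2/S$. If $x_t\ne i$, the unused candidate must also be $i$. The absolute value is at most $(2\lambda/S)(1\{x_t=i\}+1/S)$.

Let $\nu$ be the number of marked visits in the round, and let $\chi$ indicate that one of them is followed immediately by drop. The three cases give

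$$|\tilde\Lambda-(1-\delta\chi/2)|\le\frac{2\lambda}S\,Z,\qquad Z=\sum_tc_t\Big(1\{x_t=i\}+\frac1S+1\{x_{t+1}=\text{drop}\}\Big). \tag{A.5}$$

The corresponding density $\Lambda$ of $P'$ equals $1-\delta\chi/2$, multiplied by $1+\delta/(S-4)$ for each marked visit that is followed by a station. Hence $\Lambda\ge1/2$ and

$$|\Lambda-(1-\delta\chi/2)|\le(1+2\delta/S)^\nu-1. \tag{A.6}$$

We bound the second moments of the right sides under $P_0$, still conditioning on the earlier rounds. Before $x_t$ is drawn, the bracket in (A.5) has mean at most $4/S$, and $1\{x_t=i\}$ has mean $1/S$. Thus $E_0Z\le4E_0\nu$.

At any moment, the mean number of station steps remaining in the round is at most $S/3$. Each term of $Z$ is at most 3, and the sum of the later terms has conditional mean at most $4/3$. Therefore

$$E_0Z^2\le(3+8/3)E_0Z\le24E_0\nu .$$

After any visit to $i$, the mean number of further visits in the round is at most $1/3$. So $P_0\{\nu\ge m\}\le3^{1-m}E_0\nu$ for $m\ge1$. Since $2\delta/S\le1/6$,

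$$E_0\big[(1+2\delta/S)^\nu-1\big]^2\le\frac{4\delta^2}{S^2}\sum_{m\ge1}m^2(7/6)^{2m}3^{1-m}E_0\nu\le C\frac{\delta^2}{S^2}E_0\nu .$$

Relative entropy is at most the chi-square divergence. Also $E_0\nu\le2\tilde E\nu$, because $\tilde\Lambda\ge1/2$. The conditional relative entropy of the round is consequently at most

$$E_0\frac{(\tilde\Lambda-\Lambda)^2}{\Lambda}\le C_1\frac{\delta^2}{S^2}\,\tilde E\nu$$

for an absolute constant $C_1$. Summing over rounds by the chain rule, the laws of the seed and trajectory satisfy

$$D(\tilde P\|P')\le C_1\frac{\delta^2}{S^2}(Q+1)\le21C_1c_0^2 .$$

For $c_0$ small enough, Pinsker's inequality gives

$$|\tilde P(\mathcal E_k)-P_k(\mathcal E_k)|\le0.1. \tag{A.7}$$

### C. Comparison of $\tilde P$ and $P_0$

Add the partners to $\mathcal J$ one at a time. To compare $P^{\mathcal J}$ with $P^{\mathcal J\cup\{j\}}$, condition on $\Omega$, which has the same law under both. We simulate the system by a two-party protocol with the inputs of Lemma 1.

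The first party holds $X$ and runs $A_i$ and $A_j$. The second holds $Y$ and runs all the other controllers. Both know $\Omega$. At each time $t<n$ they act as follows.

1) *Swap time with partner $j$.* The second party sets $V_t=Y_t$. If the phase is stations and $c_t=1$, the first party sets $U_t=-X_t$ with probability $|\lambda_t|/\lambda$. In all remaining cases it uses a fresh fair sign. Neither sign is announced.

2) *Any other swap time.* The first party draws $(U_t,V_t)$ as prescribed by $P^{\mathcal J}$ and announces it.

3) *Test step.* The party that runs station $C_t^{U_t}$ tosses the test coin and announces it. It uses a fair coin if the phase is not stations.

4) *Every step.* Each party announces what its controllers write on the board.

At the end, the first party announces whether $\mathcal E_k$ occurred.

Each party has the information required for these steps. The second party knows every $V_t$ and every coin, so it knows the phase at all times. It lacks $U_t$ only at times when both candidates belong to the first party. By Property 1 and induction on time, the first party knows the phase except during the intervals $(t,t']$ that follow a swap with partner $j$ in the phase stations. In those intervals no candidate is $i$ or $j$, there is no swap time, and the reward is zero. Thus each party knows all rewards and all visits to its own states, and can run its controllers.

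If the inputs are independent, the simulation has law $P^{\mathcal J}$. If they have correlation $\lambda$, step 1) produces (A.3), and the law is $P^{\mathcal J\cup\{j\}}$.

We bound $I=I(\Pi;X,Y)$ by the chain rule over messages. The board announcements contribute at most the entropy of the completed board, which is at most $B$. The last announcement contributes at most 1.

There is at most one announcement of type 2) or 3) per step. Whatever its sender knows, its conditional law has relative entropy at most $\lambda^2$ from the uniform law, so it contributes at most $\lambda^2$. These announcements account for all signalling through the chain other than the correlation in step 1). Hence

$$I\le B+1+n\lambda^2 .$$

Lemma 1 and Pinsker's inequality, averaged over $\Omega$, now give

$$\big|P^{\mathcal J\cup\{j\}}(\mathcal E_k)-P^{\mathcal J}(\mathcal E_k)\big|\le4\lambda\sqrt{B+1+n\lambda^2}.$$

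By the hypotheses, each of $B$, $1$, and $n\lambda^2$ is at most $n/(KS^5)$. Summing over the $S-1$ partners,

$$|\tilde P(\mathcal E_k)-P_0(\mathcal E_k)|\le4S\cdot40c_0\sqrt{\frac{KS^3}n}\sqrt{\frac{3n}{KS^5}}=160\sqrt3\,c_0 .$$

This is at most $0.1$ for small $c_0$. Together with (A.7) it proves (A.1), and hence Theorem 2. ∎
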